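# Spectral Algorithms and Fundamental Limits for Community Detection in Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liang and Ji (2020) bounded the number of nodes misclustered by D-SCORE in the directed degree-corrected block model. Their hypotheses force every expected in-degree and out-degree to grow faster than $\log n$. We first show that under these hypotheses the number is zero with high probability. We then remove all conditions on the smallest and largest degrees. A new obstruction appears: the communities of senders and of receivers can both be easy to find and yet impossible to pair. This is governed by one number, the *relay mass* $\Gamma$. For balanced communities and any diverging average degree, a polynomial-time variant of D-SCORE makes at most $C\sum_i e^{-(1-\varepsilon)I_i}+Cn_*e^{-c\Gamma}$ errors in expectation. Here $I_i$ is a Chernoff–Hellinger divergence, and $n_*$ is the smaller of the numbers of senders and receivers. Lower bounds show that $I_i$ is sharp including its constant, and that $\Gamma$ is sharp up to a constant factor. We deduce a necessary and sufficient condition for consistency and a threshold for exact recovery.

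## 1. Introduction

In citation, hyperlink and follower networks, the number of links a node sends says little about the number it receives. Many nodes are active in only one direction. A community detection method for such data has to cope with two degree sequences, both uneven and possibly unrelated.

The stochastic block model (SBM) of Holland et al. (1983) treats all members of a community alike. The degree-corrected block model (DCBM) of Karrer and Newman (2011) adds one parameter per node. Its directed version, the Directed-DCBM, adds a sending parameter $\theta_i$ and a receiving parameter $\delta_i$. Ji and Jin (2016) adapted the SCORE method of Jin (2015) to this model under the name D-SCORE.

Wang, Liang and Ji (2020), cited below as WLJ, proved that D-SCORE and its variant D-SCORE$_q$ misclassify at most
$$C\log^3 n\cdot\frac{Z_0}{\min(\theta_{\min}^2,\delta_{\min}^2)\min(\|\theta\|^2,\|\delta\|^2)}\tag{1.1}$$
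nodes with high probability, where $Z_0=\max(\theta_{\max},\delta_{\max})\max(\|\theta\|_1,\|\delta\|_1)$. Their main assumption is
$$Z_0\log n=o\big(\theta_{\min}\delta_{\min}\|\theta\|_1\|\delta\|_1\big).\tag{1.2}$$
The bound (1.1) is never of smaller order than $\log^3n$, and a single node that rarely sends or rarely receives violates (1.2). This paper addresses both limitations.

### 1.1 Contribution

First, we replace (1.1) by zero, for the same algorithms and under the same hypotheses (Theorem 1). This follows from an exponential bound valid under weaker hypotheses.

Our main result, Theorem 2, concerns a new algorithm, Matched D-SCORE. It needs only a diverging average degree and balance between the communities. A node can be classified from either its outgoing or its incoming edges, provided that the clusters found among senders are correctly paired with those found among receivers. The algorithm pairs them with failure probability $Ce^{-c\Gamma}$.

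Theorem 3 shows that the pairing is a statistical barrier for every method, even when every node has a large total degree. Theorem 4 shows that the nodewise exponents cannot be improved. To our knowledge, the relay mass and its threshold have not appeared before.

As in WLJ, the number of communities and the connectivity matrix are fixed. We do not determine the best constant multiplying $\Gamma$.

### 1.2 Related Work

For the SBM, Abbe and Sandon (2015) identified the Chernoff–Hellinger threshold for exact recovery. Liu et al. (2026) give a recent minimax treatment. We borrow from Abbe and Sandon the plan of splitting the edges, clustering roughly, and then testing each node.

For the undirected DCBM, Gao et al. (2018) obtained the minimax exponent for assortative models. Jin et al. (2022) proved an exponential error bound for SCORE. Arts (2026) gives a sufficient condition for exact recovery by profile likelihood. Our Theorem 1 is a directed counterpart of the bound of Jin et al., proved by the leave-one-out method of Abbe et al. (2020). The first term of Theorem 2 has the form found by Gao et al.

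For directed and bipartite networks, Rohe et al. (2016) and Zhao et al. (2022) give polynomial error rates with degree correction. Zhou and Amini (2020) give optimal rates without it, and Aalipur and Qin (2026) prove exact recovery in directed SBMs. The closest recent work is Qing (2026), who proves exact recovery in a degree-corrected co-block model. His conditions allow a growing number of communities, but involve powers of $\theta_{\max}/\theta_{\min}$ and require degrees much larger than $\log n$. Co-clustering results estimate the row and column partitions separately, so the pairing problem does not arise in them.

Our initial step uses the regularized Laplacian, as in Rohe et al. (2016). Its analysis uses the sparsity of small subgraphs, in the manner of Feige and Ofek (2005) and Le et al. (2017). Our pairing statistic is a reweighted cross-moment of the kind used for multi-view mixtures (Anandkumar et al., 2012).

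## 2. Network Models

### 2.1 Directed-DCBM

The node set $\mathcal V=\{1,\dots,n\}$ is divided into $K\ge2$ communities $\mathcal V_k$ of sizes $n_k$, and $z_i$ is the label of node $i$. The $n^2$ entries of the adjacency matrix $A$ are independent Bernoulli variables with means
$$\Omega_{ij}=\theta_iB(z_i,z_j)\delta_j,\qquad \theta,\delta\in[0,1]^n.$$
Only $A$ and $K$ are known. The loss of an estimate $\hat z$ is $\ell(\hat z,z)=\min_\pi\#\{i:\pi(\hat z_i)\ne z_i\}$, where $\pi$ ranges over permutations of the labels.

The scales of the out-degrees, the in-degrees and the average degree are
$$a_i=\theta_i\|\delta\|_1,\qquad b_i=\delta_i\|\theta\|_1,\qquad d=\|\theta\|_1\|\delta\|_1/n.$$
Thus $\sum_i a_i=\sum_i b_i=nd$ and $\|\theta\|_1,\|\delta\|_1\ge d$. The *relay mass* $\Gamma$ and its shares $\Gamma_k$ are defined by
$$\gamma_i=\frac{a_ib_i}{1+a_i+b_i},\qquad\Gamma=\sum_i\gamma_i,\qquad \Gamma_k=\sum_{i\in\mathcal V_k}\gamma_i .$$
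If $a_i\ge b_i$, then
$$\tfrac13(a_i\wedge1)\,b_i\le\gamma_i\le(a_i\wedge1)\,b_i,\tag{2.1}$$
and symmetrically otherwise. So a node contributes only to the extent that it both receives and sends. We call $\mathcal V_+=\{i:a_i\ge b_i\}$ the *senders* and $\mathcal V_-=\mathcal V\setminus\mathcal V_+$ the *receivers*, and put $n_*=\max\{1,|\mathcal V_+|\wedge|\mathcal V_-|\}$.

Let $d_i^+=\sum_j\Omega_{ij}$, $d_i^-=\sum_j\Omega_{ji}$ and $N=\sum_{ij}\Omega_{ij}$. Let $J(k,l)=N^{-1}\sum_{i\in\mathcal V_k,j\in\mathcal V_l}\Omega_{ij}$, with row sums $\mu_k$ and column sums $\nu_l$. Put
$$P(k,l)=\frac{J(k,l)}{\mu_k},\qquad Q(k,l)=\frac{J(l,k)}{\nu_k},\qquad G(k,l)=\frac{J(k,l)}{\mu_k\nu_l}.$$
Row $k$ of $P$ describes where the edges leaving community $k$ end. Row $k$ of $Q$ describes where the edges entering it start. Direct substitution gives
$$\Omega_{ij}=d_i^+d_j^-G(z_i,z_j)/N.\tag{2.2}$$
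The information at node $i$ is $I_i=\min_{k\ne m}\sup_{0<t<1}f_i^{km}(t)$, where
$$f_i^{km}(t)=d_i^+\Big(1-\sum_lP(k,l)^{1-t}P(m,l)^t\Big)+d_i^-\Big(1-\sum_lQ(k,l)^{1-t}Q(m,l)^t\Big).$$

### 2.2 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|x|$ or $\|x\|_1$ for the $\ell_1$ norm, and $M_i$ for row $i$ of a matrix $M$. The restriction of $\theta$ to $\mathcal V_k$ is $\theta^{(k)}$, and likewise for $\delta$. Positive constants $c,C$ may depend on $K$, $B$ and the constants in the assumptions. All $o(\cdot)$ bounds are deterministic and uniform over nodes. All statements are for large $n$.

### 2.3 Assumptions

**Assumption 1.** $K$ and $B\in[0,1]^{K\times K}$ are fixed, and $B$ is nonsingular.

This is assumed throughout. The next assumption is used only for the original algorithms. Let
$$\sigma=\|\theta\|\|\delta\|,\qquad\alpha_i=\theta_i\|\delta\|^2/\delta_{\max},\qquad\beta_i=\delta_i\|\theta\|^2/\theta_{\max}.$$

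**Assumption 2.** $BB^T$ and $B^TB$ are irreducible, and $\theta,\delta$ have positive entries. For all $k$, $\|\theta^{(k)}\|\asymp\|\theta\|$ and $\|\delta^{(k)}\|\asymp\|\delta\|$. Moreover,
$$\max_i(a_i+b_i)=o(\sigma^2),\qquad \log n=o(\alpha_{\max}\wedge\beta_{\max}).\tag{2.3}$$

WLJ assume the same with (1.2) in place of (2.3), which is stronger. Indeed, let $D=\theta_{\min}\delta_{\min}\|\theta\|_1\|\delta\|_1$. Then $a_i,b_i\le Z_0$, $\sigma^2\ge D$ and $\alpha_i,\beta_i\ge D/Z_0$. Hence (1.2) implies (2.3), and also
$$\log n=o\big(\min_i(\alpha_i\wedge\beta_i)\big).\tag{2.4}$$

For the new algorithm we use the following assumption instead.

**Assumption 3.** $d\to\infty$, and for all $k$,
$$\|\theta^{(k)}\|_1\asymp\|\theta\|_1,\qquad\|\delta^{(k)}\|_1\asymp\|\delta\|_1,\qquad1+\Gamma_k\asymp1+\Gamma.$$

Individual parameters are unrestricted and may be zero. Under Assumption 3 we have $ca_i\le d_i^+\le a_i$, $cb_i\le d_i^-\le b_i$, $N\asymp nd$ and $\mu_k,\nu_k\asymp1$. The matrices $P,Q^T,G$ are obtained from $B$ by scaling rows and columns by factors of order one. So they have bounded inverses, and their nonzero entries are of order one. Taking $t=1/2$ for the lower bound on $I_i$, and then using Jensen's inequality, we get
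$$c(a_i+b_i)\le I_i\le a_i+b_i,\qquad\sum_ie^{-I_i}\ge ne^{-2d}.\tag{2.5}$$

## 3. Algorithms

**Algorithm 1 (D-SCORE and D-SCORE$_q$, as in WLJ).**

1. Compute the matrices $\hat U,\hat V$ of the $K$ leading left and right singular vectors of $A$.
2. For D-SCORE, divide each row by its first entry and drop that entry. For D-SCORE$_q$, with fixed $q\ge1$, divide each row by its $\ell_q$ norm. Truncate all entries at $\pm\log n$, and place the two matrices side by side to form $\hat R$.
3. Minimize $\|M-\hat R\|_F$ over matrices $M$ with at most $K$ distinct rows. Read the labels from the minimizer $M^*$.

A node with no outgoing or no incoming edge produces the ratio $0/0$ in Step 2. The next algorithm therefore clusters the two directions separately and pairs the clusters afterwards.

**Algorithm 2 (Matched D-SCORE).**

1. *Split.* Let $d_0$ be the largest power of two not exceeding $\max\{2,n^{-1}\sum_{ij}A_{ij}\}$. Put $\rho=(d_0\wedge\log n)^{-1/3}$ and $\tau=\rho^2d_0$. Place each edge in $A'$ independently with probability $\rho$. Let $A''$ consist of the other edges, with loops deleted.

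2. *Cluster each side.* Let $w_i^+=\tau+\sum_jA'_{ij}$ and $w_j^-=\tau+\sum_iA'_{ij}$. Compute the $K$ leading singular vectors $\hat U,\hat V$ of the matrix $L_{ij}=A'_{ij}/(w_i^+w_j^-)^{1/2}$. Apply $k$-means with weights $w_i^+$ to the ratios $\hat U_i/(w_i^+)^{1/2}$, obtaining labels $r_i$. Do the same with $\hat V$ and $w^-$, obtaining labels $s_i$.

3. *Count.* Let $\hat J(k,l)$ be $\sqrt\rho$ plus the fraction of the edges of $A'$ that go from $r^{-1}(k)$ to $s^{-1}(l)$. Normalize the rows of $\hat J$ and of $\hat J^T$ to sum to one, obtaining $\hat P$ and $\hat Q$. Define row vectors $X_i,Y_i$ by
$$X_i(l)=\sum_{j:s_j=l}A''_{ij},\qquad Y_i(l)=\sum_{j:r_j=l}A''_{ji}.$$

4. *Match.* Choose the permutation $\hat\pi$ that maximizes $\sum_kH(k,\pi(k))$, where
$$H=\sum_i\frac{(X_i\hat P^{-1})^T(Y_i\hat Q^{-1})}{1+|X_i|+|Y_i|}.$$

5. *Classify.* Output
$$\hat z_i=\arg\max_k\sum_l\big[X_i(l)\log\hat P(k,l)+Y_i(l)\log\hat Q(\hat\pi(k),l)\big].$$

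Ties and undefined steps are resolved arbitrarily. In Step 2 any constant-factor approximation to weighted $k$-means suffices. Choosing the best $K$ centers among the data points gives a factor of two in polynomial time.

The idea of Step 4 is as follows. For a node of community $k$, the vectors $X_i\hat P^{-1}$ and $Y_i\hat Q^{-1}$ point, on average, to the names that $r$ and $s$ give to that community. The denominator makes the signal and the variance contributed by the node both of order at most $\gamma_i$, whether it has one edge or many.

## 4. Main Results

### 4.1 Performance Guarantee for D-SCORE and D-SCORE$_q$

Let $\Omega=U\Lambda V^T$ be the compact singular value decomposition. Let $O_U,O_V$ be the orthogonal matrices that best align $U,V$ with the singular vectors of $A$. For D-SCORE they are taken block diagonal, with blocks of sizes $1$ and $K-1$. Let $R$ be the ratio matrix formed from $UO_U$ and $VO_V$.

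By Propositions 3 and 7 of WLJ, rows of $R$ coincide within a community and are at least $\Delta$ apart across communities. Here $\Delta=2$ for D-SCORE, and $\Delta$ is a positive constant for D-SCORE$_q$. WLJ bound $\hat R-R$ in Frobenius norm. We bound each row.

**Proposition 1.** *Under Assumption 2 there is an event $\mathcal E$ of probability $1-O(n^{-5})$ such that, for every fixed $\eta>0$ and all $i$,*
$$\mathbb P\big(\mathcal E,\ \|\hat R_i-R_i\|\ge\eta\big)\le Ce^{-c_\eta(\alpha_i\wedge\beta_i)}.$$

As in WLJ, let $\mathcal W=\{i:\|M_i^*-R_i\|\le\Delta/4\}$. Their theorems suppose that the event $\mathcal G=\{|\mathcal V\setminus\mathcal W|<\min_kn_k\}$ occurs. On $\mathcal G$ all nodes of $\mathcal W$ are correctly clustered.

**Theorem 1 (Exact recovery by D-SCORE and D-SCORE$_q$).** *Under Assumption 2,*
$$\mathbb E\big[|\mathcal V\setminus\mathcal W|\,\mathbf 1_{\mathcal G}\big]\le C\sum_ie^{-c(\alpha_i\wedge\beta_i)}+Cn^{-4}.$$
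*If (2.4) also holds, as it does under the assumptions of WLJ, then $\mathbb P(\mathcal G,\ \mathcal W\ne\mathcal V)=O(n^{-5})$. If in addition $n_k\asymp n$ for all $k$, then no node is misclustered with probability $1-O(n^{-5})$.*

The proofs are in Appendix A.

### 4.2 Performance Guarantee for Matched D-SCORE

We show in turn that the initial clusters are accurate in a degree-weighted sense, that they are paired correctly, and that each node is then classified at the optimal rate. The three propositions assume Assumption 3 and treat $d_0\asymp d$ as deterministic. The theorem covers the data-driven choice. All proofs are in Appendix B.

**Proposition 2.** *There is an event $\mathcal E_0$, determined by $A'$ and of probability $1-O(e^{-2d})$, on which the following holds after separately renaming the labels of $r$ and of $s$:*
$$\sum_{i:r_i\ne z_i}d_i^++\sum_{i:s_i\ne z_i}d_i^-=o(N),\qquad\hat P=P+o(1),\qquad\hat Q=Q+o(1).$$
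*Moreover, for all $i$ and $l$,*
$$\sum_{j:s_j=l}\Omega_{ij}\le(1+o(1))d_i^+\hat P(z_i,l),\qquad\sum_{j:r_j=l}\Omega_{ji}\le(1+o(1))d_i^-\hat Q(z_i,l).\tag{4.1}$$

We adopt these names from now on, so that the correct pairing is the identity.

**Proposition 3.** $\mathbb P(\mathcal E_0,\ \hat\pi\ne\mathrm{id})\le Ce^{-c\Gamma}$.

Let $\mathcal B$ be the set of nodes $i$ for which $z_i$ is not the unique maximizer in Step 5 when $\hat\pi$ is replaced by the identity.

**Proposition 4.** *For fixed $\varepsilon\in(0,1)$ and all $i$,*
$$\mathbb P(\mathcal E_0,\ i\in\mathcal B)\le Ke^{-(1-\varepsilon)I_i}+Ce^{-2d}.$$

**Theorem 2 (Convergence of Matched D-SCORE).** *Under Assumption 3, for every fixed $\varepsilon\in(0,1)$, Algorithm 2 satisfies*
$$\mathbb E\,\ell(\hat z,z)\le C\sum_ie^{-(1-\varepsilon)I_i}+Cn_*e^{-c\Gamma}.\tag{4.2}$$
*Also, for every $t>0$,*
$$\mathbb P\big(\ell(\hat z,z)\ge t\big)\le\frac Ct\sum_ie^{-(1-\varepsilon)I_i}+Ce^{-c\Gamma}+Ce^{-2d}.\tag{4.3}$$

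By (2.5), the exponent $I_i$ is of the order of the *sum* of the two degrees of node $i$. The exponent in Theorem 1 is at most of the order of their minimum.

### 4.3 Lower Bounds

Both terms of (4.2) are needed. The proofs are in Appendix C.

**Theorem 3 (Necessity of the relay mass).** *Let $\theta,\delta$ satisfy $d\to\infty$, $\theta_{\max}\delta_{\max}\le1/2$, $\Gamma=o(nd)$ and $\max_i\gamma_i=O(1)+o(\Gamma)$. For every estimator there are labels $z$, satisfying Assumption 3 and $n_k\asymp n$, and a permutation of the columns of $B$, under which*
$$\mathbb P\big(\ell(\hat z,z)\ge n_*/8\big)\ge\tfrac17e^{-60\Gamma}.$$

The two conditions involving $\Gamma$ hold automatically when $\Gamma$ is bounded. The estimator may know $\theta$, $\delta$, and $B$ up to the order of its columns. That order must be unknown, as it is in WLJ, who make no assortativity assumption.

**Theorem 4 (Sharpness of the exponents).** *Consider a model satisfying Assumption 3, $n_k\asymp n$ and $\theta_{\max}\delta_{\max}\to0$. Suppose that $E_n=\sum_ie^{-(1+\varepsilon)I_i}\to\infty$ for some fixed $\varepsilon>0$. For every sufficiently small fixed $\kappa>0$ there is a family of models with the following properties.*

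1. *Each member has the same $B$ and satisfies Assumption 3. Its labels $z'$ differ from $z$ on at most $\kappa n$ nodes. Its values of $d_i^\pm$ and $I_i$ agree with the given ones within factors $1\pm C\kappa$.*
2. *For every estimator, some member has $\mathbb P(\ell(\hat z,z')\ge c_{\varepsilon,\kappa}E_n)=1-o(1)$.*

**Corollary 1.** *Suppose that Assumption 3 holds, $n_k\asymp n$ and $\theta_{\max}\delta_{\max}\to0$. Impossibility below refers to the worst case over the families in Theorems 3 and 4.*

*(a) Algorithm 2 is consistent, meaning $\mathbb E\,\ell/n\to0$, if*
$$\frac1n\sum_ie^{-(a_i+b_i)}\to0\qquad\text{and}\qquad\frac{n_*}{n}\,e^{-\Gamma}\to0.$$
*If either condition fails, consistency is impossible.*

*(b) Algorithm 2 has $\mathbb P(\ell=0)\to1$ if $\Gamma\to\infty$ and $\sum_ie^{-(1-\varepsilon)I_i}\to0$ for some $\varepsilon>0$. This is impossible if $\Gamma\not\to\infty$, or if $\sum_ie^{-(1+\varepsilon)I_i}\to\infty$ for some $\varepsilon>0$.*

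## 5. Examples

**Bounded parameters.** Suppose all $\theta_i,\delta_i$ are bounded below and $n_k\asymp n$. WLJ illustrate their theorem with this case and obtain $O(\log^3n)$ errors. Theorem 1 gives none.

**Two symmetric communities.** Let $B$ have diagonal entries $1$ and off-diagonal entries $u\in[0,1)$. Suppose the two communities carry equal shares of $\|\theta\|_1$ and of $\|\delta\|_1$. Then, for any degree sequences,
$$I_i=(d_i^++d_i^-)\frac{(1-\sqrt u)^2}{1+u}.$$

**Senders and receivers.** Let $p=\log^2n/n$ and $h=g/(n\log^2n)$, where $0\le g\le n$. Give half of each community $(\theta_i,\delta_i)=(\sqrt p,h\sqrt p)$ and the other half the reverse, and take $n_k\asymp n$. Every node has total degree of order $\log^2n$, while $\Gamma\asymp g$ and $n_*=n/2$.

By Corollary 1, Algorithm 2 recovers every label with probability tending to one if $g\to\infty$, however slowly. If $g$ is bounded, no method is even consistent. For $g\to\infty$ with $g=o(\log^2n)$, Theorems 2 and 3 show that the best worst-case expected proportion of errors is $e^{-\Theta(g)}$. The nodewise term alone would give the much smaller value $e^{-\Theta(\log^2n)}$.

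## 6. Conclusion

Under the hypotheses of WLJ, D-SCORE recovers all labels. Without degree restrictions, the error has a nodewise part and a pairing part. Matched D-SCORE attains the exact exponent of the first and the order of the exponent of the second. It remains open to find the best constant in the pairing exponent, and to treat communities with very unequal shares of the relay mass.

# Appendices

We use the following standard results.

- **Chernoff bounds.** A sum $D$ of independent $[0,1]$-valued variables with mean $m$ satisfies $\mathbb P(D\ge t)\le(em/t)^t$ and $\mathbb P(D\le m/2)\le e^{-m/8}$.
- **Wedin (1972).** Let $\hat U,\hat V$ contain the $K$ leading singular vectors of $\hat M$, and suppose $\sigma_K(\hat M)-\sigma_{K+1}(M)\ge g>0$. Then, up to orthogonal factors, the corresponding matrices for $M$ lie within $C\max\{\|(\hat M-M)\hat V\|,\|(\hat M-M)^T\hat U\|\}/g$ of $\hat U,\hat V$.
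- **Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation).** Let an $n\times n$ matrix have independent centered entries bounded by $1$, with all row and column sums of variances at most $v$. Its norm is at most $C\sqrt{v+\log n}$ with probability $1-O(n^{-5})$.
- **Finner (1992).** Let $f_i\ge0$ be functions of independent variables, each variable entering at most two of the functions. Then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$.
- **Harris (1960).** Under a product measure, decreasing events are positively correlated, and an increasing event is negatively correlated with a decreasing one.

## A. Proof of Theorem 1 (Exact Recovery by D-SCORE and D-SCORE$_q$)

### A.1 Proof of Proposition 1

Put $W=A-\Omega$, $u_i=\theta_i/\|\theta\|$ and $v_i=\delta_i/\|\delta\|$. Then $\alpha_i=\sigma u_i/v_{\max}$, $\beta_i=\sigma v_i/u_{\max}$ and $\alpha_{\max}\beta_{\max}=\sigma^2$. In particular, $\log n=o(\sigma)$ and $\alpha_i\wedge\beta_i\le\sigma$.

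By Proposition 1 and Lemmas A.1 and A.3 of WLJ, the $K$ nonzero singular values of $\Omega$ and the gap between the first two are all of order $\sigma$. Also
$$\|U_i\|\asymp U_{i1}\asymp u_i,\qquad\|V_i\|\asymp V_{i1}\asymp v_i.\tag{A.1}$$
These facts do not use (1.2). They follow from the Perron–Frobenius theorem on a compact set of diagonal rescalings of $B$.

By (2.3) and the Bandeira–van Handel bound, $\|W\|=o(\sigma)$ with probability $1-O(n^{-5})$. Work on this event. Wedin's theorem, at ranks $1$ and $K$, gives $\|\hat U-UO_U\|+\|\hat V-VO_V\|=o(1)$. Let $\hat\Lambda$ hold the leading singular values of $A$. From $\hat U=A\hat V\hat\Lambda^{-1}$ and $\Omega=UU^T\Omega$,
$$\hat U_i=U_i\big(U^T\hat U-U^TW\hat V\hat\Lambda^{-1}\big)+W_i\hat V\hat\Lambda^{-1}.$$
With $\xi_i=\|W_i\hat V\|/\sigma$, this yields
$$\|\hat U_i-U_iO_U\|\le o(u_i)+C\xi_i.\tag{A.2}$$
Define $\xi_j'$ in the same way for the columns. Let $x=\max_i\xi_i/u_{\max}$ and $y=\max_j\xi'_j/v_{\max}$.

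Replace row $i$ of $A$ by $\Omega_i$, and let $\hat V^{(i)}$ contain the leading right singular vectors of the resulting matrix. It is independent of $W_i$. That matrix is within $\|W\|$ of $\Omega$, so Wedin's theorem gives an orthogonal $O$ with
$$\|\hat V-\hat V^{(i)}O\|\le C\big(\xi_i+\|W_i\|\|\hat U_i\|/\sigma\big)\le C(\xi_i+u_i).$$
Let $m_i$ be the largest row norm of $\hat V^{(i)}$. Using $\|W_i\|=o(\sigma)$ and the column version of (A.2), we get
$$\xi_i\le2\|W_i\hat V^{(i)}\|/\sigma+o(u_i),\qquad m_i\le C\big((1+y)v_{\max}+\xi_i+u_i\big).\tag{A.3}$$

Given $\hat V^{(i)}$, each coordinate of $W_i\hat V^{(i)}$ has variance at most $\theta_i\delta_{\max}=\sigma u_iv_{\max}$. Bernstein's inequality gives, for every $t>0$,
$$\mathbb P\Big(\|W_i\hat V^{(i)}\|>C\big(\sqrt{\sigma u_iv_{\max}t}+m_it\big)\Big)\le2Ke^{-t}.\tag{A.4}$$
Let $\mathcal E$ be the event that the bound on $\|W\|$ holds and that the event in (A.4) with $t=6\log n$ occurs for no row or column. On $\mathcal E$, (A.3) and $\log n=o(\sigma)$ give
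$$\xi_i\le C\sqrt{u_iv_{\max}\log n/\sigma}+C(1+y)v_{\max}\log n/\sigma+o(u_i).$$
Since $v_{\max}/\sigma=u_{\max}/\alpha_{\max}$, we get $x=o(1+y)$. Symmetrically $y=o(1+x)$, so $x,y=o(1)$. It follows that $\xi_i=o(u_i+v_{\max})$ and $m_i\le C(u_i+v_{\max})$ on $\mathcal E$.

Now use (A.4) with $t=\kappa^2(\alpha_i\wedge\sigma)$, where $\kappa\in(0,1)$ is fixed. On $\mathcal E$, outside an event of probability $2Ke^{-t}$, (A.2) and (A.3) give $\|\hat U_i-U_iO_U\|\le C\kappa u_i$. For small $\kappa$, (A.1) shows that either normalization then changes by at most $C\kappa$, and the truncation is inactive. The same argument applies to $\hat V_i$. Choosing $\kappa$ small in terms of $\eta$ completes the proof. ∎

### A.2 Proof of Theorem 1

On $\mathcal G$, each of the $K$ distinct rows of $R$ has a row of $M^*$ within $\Delta/4$, and these are all the rows of $M^*$. Suppose $\|\hat R_i-R_i\|<\Delta/4$. Then $\hat R_i$ is at distance less than $\Delta/2$ from the center of its own community and more than $\Delta/2$ from the others. A minimizer assigns each point to a nearest center, so $i\in\mathcal W$. Summing Proposition 1 over $i$ proves the first claim.

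Under (2.4), a union bound gives $\max_i\|\hat R_i-R_i\|<\eta$ with probability $1-O(n^{-5})$ for each fixed $\eta$. This proves the second claim. On that event $\|M^*-R\|_F^2\le4\|\hat R-R\|_F^2\le4n\eta^2$, so $|\mathcal V\setminus\mathcal W|\le64n\eta^2/\Delta^2$. If $n_k\asymp n$ and $\eta$ is small, $\mathcal G$ follows. ∎

## B. Proof of Theorem 2 (Convergence of Matched D-SCORE)

Until Section B.4, $d_0\asymp d$ is deterministic. Put $N_1=\rho N$. Then
$$\rho\to0,\quad\tau\to\infty,\quad d=o(\tau\log n),\quad n\tau\asymp\rho N_1,\quad n=o(N_1).\tag{B.1}$$
Call an event *negligible* if its probability is at most $e^{-2d}$ for large $n$.

### B.1 Proof of Proposition 2

Let $\|M\|_\square=\max|x^TMy|$ over $x,y\in[-1,1]^n$. Bernstein's inequality and a union bound over $4^n$ pairs of sign vectors give
$$\|A'-\rho\Omega\|_\square\le\sqrt\rho\,N_1/2\tag{B.2}$$
except with probability $2\cdot4^ne^{-cn\tau}$, which is negligible. Assume (B.2). Then $A'$ has $(1+o(1))N_1$ edges, and
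$$\sum_i|w_i^\pm-\rho d_i^\pm|=o(N_1).\tag{B.3}$$
Let $\tilde\Omega_{ij}=w_i^+w_j^-G(z_i,z_j)/N_1$ and $\tilde L_{ij}=\tilde\Omega_{ij}/(w_i^+w_j^-)^{1/2}$. By (2.2), (B.2) and (B.3), $\|A'-\tilde\Omega\|_\square=o(N_1)$.

**Lemma B.1.** *With probability $1-O(e^{-2d})$, $\|L-\tilde L\|=o(1)$.*

*Proof.* Fix $\eta\in(0,1)$. For $S,T\subset\mathcal V$, let $e(S,T)$ count the edges of $A'$ from $S$ to $T$, and put $\mathrm{vol}(S,T)=\sum_Sw_i^++\sum_Tw_j^-$.

*Step 1: small sets are sparse.* We claim that for some $\kappa=\kappa(\eta)>0$, outside a negligible event,
$$e(S,T)\le2\eta\,\mathrm{vol}(S,T)\quad\text{whenever }\mathrm{vol}(S,T)\le\kappa N_1.\tag{B.4}$$
Fix an integer $v\in[\tau,2\kappa N_1]$ and put $h=\log(N_1/v)$. A pair of volume at most $v$ has $|S|+|T|\le v/\tau$. For any $x\in(0,1]$, the number of pairs of that size is at most $x^{-v/\tau}(1+x)^{2n}$. With $x=v/N_1$ this is $e^{o(vh)}$, by (B.1).

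For one such pair we bound the probability that $\mathrm{vol}(S,T)\le v$ and $e(S,T)\ge\eta v$. Let $u=\rho\sum_Sd_i^++\rho\sum_Td_j^-$.

- If $u\ge16vh$, the number of edges leaving $S$ or the number entering $T$ has mean at least $8vh$. It is at most $v$ with probability at most $e^{-vh}$.
- If $u<16vh$, then (2.2) gives $\mathbb E\,e(S,T)\le Cu^2/N_1\le Cvh^2e^{-h}$. For small $\kappa$, $\mathbb P(e(S,T)\ge\eta v)\le(Ch^2e^{-h}/\eta)^{\eta v}\le e^{-\eta vh/2}$.

The quantity $vh$ increases by at least one when $v$ does, and $N_1/\tau\ge n$. The sum over all pairs and all $v$ is therefore at most $C_\eta e^{-\eta\tau\log n/3}$, which is negligible. Taking $v=\lceil\mathrm{vol}(S,T)\rceil$ proves (B.4).

*Step 2: the norm.* Take $x,y$ with $\sum w_i^+x_i^2=\sum w_j^-y_j^2=N_1$. We must bound $|x^T(A'-\tilde\Omega)y|/N_1$. Fix $M\ge\max\{1/\eta,\sqrt{2/\kappa}\}$.

The pairs $(i,j)$ with $|x_i|,|y_j|\le M^2$ contribute at most $M^4\|A'-\tilde\Omega\|_\square=o(N_1)$. For the other pairs, note that $\sum_{|x_i|>M^2}w_i^+|x_i|\le N_1/M^2$ and $\sum_iw_i^+|x_i|\le CN_1$, and likewise for $y$. So their contribution through $\tilde\Omega$ is at most $CN_1/M^2$. Those with one coordinate above $M^2$ and the other at most $M$ in absolute value contribute at most $2N_1/M$ through $A'$.

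The remaining edges go from $S=\{i:|x_i|>M\}$ to $T=\{j:|y_j|>M\}$, and $\mathrm{vol}(S,T)\le\kappa N_1$. View them as a bipartite graph. By (B.4), every nonempty induced subgraph has a vertex whose degree is at most $4\eta$ times its weight. Remove such vertices one at a time, and charge each edge to the endpoint removed first. By Cauchy–Schwarz, the edges charged to $S$ contribute at most
$$\Big(\sum_i4\eta w_i^+x_i^2\Big)^{1/2}\Big(\sum_jw_j^-y_j^2\Big)^{1/2}=2\sqrt\eta\,N_1.$$
The same holds for $T$. Hence $\|L-\tilde L\|\le C\sqrt\eta+o(1)$. Letting $\eta\to0$ slowly enough proves the lemma. ∎

Let $\mathcal E_0$ be the event on which (B.2) and Lemma B.1 hold. Put $t_k^\pm=\sum_{\mathcal V_k}w_i^\pm$, which is of order $N_1$ by (B.3). The matrix $\Phi(i,k)=\mathbf 1\{z_i=k\}(w_i^+/t_k^+)^{1/2}$ has orthonormal columns spanning the column space of $\tilde L$. The nonzero singular values of $\tilde L$ are those of the matrix $(t_k^+t_l^-)^{1/2}G(k,l)/N_1$, so they are at least $c$.

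By Wedin's theorem, $\|\hat U-\Phi O\|_F=o(1)$ for an orthogonal $O$. With $m_k=O_k/(t_k^+)^{1/2}$, this reads
$$\sum_iw_i^+\big\|\hat U_i/(w_i^+)^{1/2}-m_{z_i}\big\|^2=o(1),\qquad\|m_k-m_l\|^2\ge c/N_1\quad(k\ne l).$$
The fitted centers $\hat m_k$ therefore satisfy $\sum_iw_i^+\|\hat m_{r_i}-m_{z_i}\|^2=o(1)$. Outside a set of weight $o(N_1)$, the distance $\|\hat m_{r_i}-m_{z_i}\|$ is less than half the minimal separation of the $m_k$. Every community has nodes outside this set, so each of $K$ disjoint balls contains exactly one fitted center. After renaming, $r_i=z_i$ outside the set. By (B.3), $\sum_{r_i\ne z_i}d_i^+=o(N)$, and the same argument applies to $s$.

Now (B.2) gives $\hat J=J+o(1)$, and hence $\hat P=P+o(1)$ and $\hat Q=Q+o(1)$.

Finally, by (2.2), $\sum_{j:s_j=l}\Omega_{ij}=d_i^+\bar P(z_i,l)$ for some $K\times K$ matrix $\bar P$. The term $\sqrt\rho$ in $\hat J$ covers the error in (B.2). Keeping only the rows with $r_i=z_i=k$, we get $\hat J(k,l)\ge(\mu_k-o(1))\bar P(k,l)$. Row $k$ of $\hat J$ sums to $\mu_k+o(1)$, which proves the first half of (4.1). The second half is symmetric. ∎

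### B.2 Proof of Proposition 3

Given $A'$, the entries of $A''$ are independent Bernoulli variables with means
$$\Omega''_{ij}=\mathbf 1\{i\ne j\}(1-A'_{ij})\frac{(1-\rho)\Omega_{ij}}{1-\rho\Omega_{ij}}.$$
Thus $0\le\Omega_{ij}-\Omega''_{ij}\le(\rho+A'_{ij}+\mathbf 1\{i=j\})\Omega_{ij}$.

Let $\zeta=(\log(1/\rho))^{-1/2}$. Call node $i$ *spoiled* if $\sum_jA'_{ij}\delta_j>\zeta\|\delta\|_1$ or $\sum_jA'_{ji}\theta_j>\zeta\|\theta\|_1$. By the Chernoff bound these two events have probabilities at most $e^{-h_n\|\delta\|_1}$ and $e^{-h_n\|\theta\|_1}$, where $h_n=\zeta\log(\zeta/e\rho)\to\infty$. In particular, the event that a given node is spoiled is negligible.

The indicators $\chi_i$ of the first event are independent, and $\gamma_i\le a_i\le\|\delta\|_1$. Hence
$$\mathbb Ee^{\sum_i\gamma_i\chi_i}\le\prod_i\big(1+\gamma_ie^{\gamma_i-h_n\|\delta\|_1}\big)=e^{o(\Gamma)}.$$
The same holds for the second event. So for fixed $\eta>0$,
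$$\mathbb P\Big(\sum_{i\text{ spoiled}}\gamma_i>\eta\Gamma\Big)\le2e^{-\eta\Gamma/3}.\tag{B.5}$$

Let $x_i,y_i$ be the means of $X_i,Y_i$ given $A'$. An unspoiled node has $0\le d_i^+-|x_i|\le(\rho+\zeta+1/d)a_i$, and similarly for $y_i$. Combined with (4.1), this gives on $\mathcal E_0$
$$x_i=d_i^+\big(P_{z_i}+o(1)\big),\qquad y_i=d_i^-\big(Q_{z_i}+o(1)\big).\tag{B.6}$$

The next lemma controls the contribution of one node at every scale of its two degrees.

**Lemma B.2.** *Let the $2K$ coordinates of the row vectors $X,Y$ be sums of disjoint families of independent Bernoulli variables. Put $x=\mathbb EX$, $y=\mathbb EY$, $a=|x|$, $b=|y|$ and $\gamma=ab/(1+a+b)$. Suppose each Bernoulli mean is at most $\kappa(a+b)$. For $F\in[-1,1]^{K\times K}$, let*
$$Z=\varphi(X,Y)=\frac{XFY^T}{1+|X|+|Y|}.$$
*For each $\eta\in(0,1)$ there is $\lambda=\lambda(\eta,K)>0$ such that*
$$\log\mathbb Ee^{\lambda Z}\le\lambda\big(g\,xFy^T+(\eta+C\kappa)\gamma\big)$$
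*for some number $g$ with $c\le g(1+a+b)\le C$. The constants $c,C$ are absolute.*

*Proof.* By symmetry assume $a\ge b$. Let $\lambda_1=\eta/48$ and $M=6K\log4/(\lambda_1\eta)$.

*Case $b\ge M$.* Take $g=1/(1+a+b)$. The partial derivatives of $\varphi$ in its second argument are bounded by $2$. Also
$$|\varphi(X,y)-\varphi(x,y)|\le b\,\Big|\frac X{1+|X|+b}-\frac x{1+a+b}\Big|\le\frac{2b}a|X-x|.$$
So $|Z-\varphi(x,y)|\le2|Y-y|+2(b/a)|X-x|$. A Bernoulli sum $D$ of mean $m$ has $\mathbb Ee^{u(D-m)}\le e^{u^2m}$ for $|u|\le1$. Summing over the signs of the coordinates and using $M\le b\le3\gamma$,
$$\mathbb Ee^{\lambda_1|Z-\varphi(x,y)|}\le4^Ke^{8\lambda_1^2b}\le e^{\lambda_1\eta\gamma}.$$
By Jensen's inequality, the outer bound holds with any $\lambda\le\lambda_1$ in place of $\lambda_1$.

*Case $b<M$.* We have $|Z|\le|Y|\mathbf 1\{X\ne0\}$ and $|Y|^2e^{|Y|}\le e^{3|Y|}-1$. By (2.1),
$$\mathbb EZ^2e^{|Z|}\le(a\wedge1)\big(e^{(e^3-1)b}-1\big)\le C_M\gamma.$$
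Hence $\log\mathbb Ee^{\lambda Z}\le\lambda\mathbb EZ+\lambda\eta\gamma$ for $\lambda=\min\{\lambda_1,\eta/C_M\}$.

Let $D=|X|+|Y|$ and $g=\mathbb E(3+D)^{-1}$. For a summand $e$ of $X$ and a summand $e'$ of $Y$, let $p_e,p_{e'}$ be their means and $l_e,l_{e'}$ their coordinates. Let $D_{ee'}$ be $D$ without these two summands. Then
$$\mathbb EZ=\sum_{e,e'}p_ep_{e'}F(l_e,l_{e'})\,\mathbb E(3+D_{ee'})^{-1}.$$
Jensen's inequality and the lower Chernoff bound give $g\asymp(1+a+b)^{-1}$ and $\mathbb E(3+D_{ee'})^{-2}\le C(1+a+b)^{-2}$. Consequently
$$0\le\mathbb E(3+D_{ee'})^{-1}-g\le(p_e+p_{e'})\,\mathbb E(3+D_{ee'})^{-2}\le\frac{C\kappa}{1+a+b}.$$
Thus $|\mathbb EZ-g\,xFy^T|\le C\kappa\gamma$. ∎

To prove the proposition we may assume that $\Gamma$ exceeds a large constant. Then $\Gamma_k\ge c\Gamma$ for every $k$. Fix $\pi\ne\mathrm{id}$, let $\Pi(k,l)=\mathbf 1\{l=\pi(k)\}$, and put $F=c_0\hat P^{-1}(\Pi-I)\hat Q^{-T}$. Here $c_0>0$ is a constant small enough that the entries of $F$ lie in $[-1,1]$ on $\mathcal E_0$. With $Z_i=\varphi(X_i,Y_i)$, the event $\hat\pi=\pi$ implies $\sum_iZ_i\ge0$.

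Condition on a value of $A'$ in $\mathcal E_0$ and outside the event in (B.5). For an unspoiled node, (B.6) gives
$$x_iFy_i^T=c_0d_i^+d_i^-\big(-\mathbf 1\{\pi(z_i)\ne z_i\}+o(1)\big).$$
Its Bernoulli means are at most $\max(\theta_i,\delta_i)\le(a_i+b_i)/d$, so Lemma B.2 applies with $\kappa=O(1/d)$. For a spoiled node the lemma applies with $\kappa=1$. It gives the bound $C\lambda\gamma_i$, since $\gamma$ is increasing in $a$ and $b$.

Choose $k$ with $\pi(k)\ne k$. Summing over nodes,
$$\sum_i\log\mathbb E\big(e^{\lambda Z_i}\mid A'\big)\le\lambda(-c\Gamma_k+C\eta\Gamma),$$
where $c,C$ do not depend on $\eta$. For small fixed $\eta$, the right side is at most $-c'\Gamma$. Each entry of $A''$ enters at most two of the $Z_i$, so Finner's inequality gives
$$\mathbb P\Big(\sum_iZ_i\ge0\ \Big|\ A'\Big)\le\mathbb E\Big(\prod_ie^{\lambda Z_i/2}\ \Big|\ A'\Big)\le e^{-c'\Gamma/2}.$$
Sum over $\pi$ and add (B.5). ∎

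### B.3 Proof of Proposition 4

We may condition on a value of $A'$ in $\mathcal E_0$ for which $i$ is unspoiled. Let $k=z_i$, $m\ne k$ and $t\in[\varepsilon/4,1-\varepsilon/4]$. By Markov's inequality, the probability that $m$ scores at least as high as $k$ is at most
$$\exp\Big\{\sum_lx_i(l)\Big[\Big(\frac{\hat P(m,l)}{\hat P(k,l)}\Big)^t-1\Big]+\sum_ly_i(l)\Big[\Big(\frac{\hat Q(m,l)}{\hat Q(k,l)}\Big)^t-1\Big]\Big\}.$$
By (4.1) and (B.6), the first sum is at most $d_i^+\big(\sum_l\hat P(k,l)^{1-t}\hat P(m,l)^t-1+o(1)\big)$, and similarly for the second. The function $u^{1-t}v^t$ is uniformly continuous for $u,v\in[0,1]$ and $t$ in our range. So the exponent is at most $-f_i^{km}(t)+o(a_i+b_i)$.

Since $f_i^{km}$ is concave and nonnegative, its maximum over our range is at least $(1-\varepsilon/2)I_i$. Apply (2.5) and sum over $m$. ∎

### B.4 Proof of Theorem 2

By Proposition 4 and (2.5), $\mathbb E[|\mathcal B|\mathbf 1_{\mathcal E_0}]$ and $n\mathbb P(\mathcal E_0^c)$ are both at most $C\sum_ie^{-(1-\varepsilon)I_i}$. When $\hat\pi=\mathrm{id}$ we have $\ell\le|\mathcal B|$. Proposition 3 and Markov's inequality now give (4.3).

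For (4.2) we must also bound the loss when $\hat\pi\ne\mathrm{id}$. Suppose $|\mathcal V_-|\le|\mathcal V_+|$. A node outside $\mathcal B$ with $Y_i=0$ receives the label $z_i$ whatever $\hat\pi$ is. Therefore
$$\ell\le|\mathcal B|+n_*+\#\{i\in\mathcal V_+:a_i\le1\}+D,$$
where $D$ counts the edges of $A$ entering $\{i\in\mathcal V_+:a_i>1\}$.

The third term is at most $e^2\sum_ie^{-I_i}$. By (2.1), $\mathbb ED\le3\Gamma$, so $\mathbb ED^2\le3\Gamma+9\Gamma^2$. Cauchy–Schwarz and Proposition 3 give
$$\mathbb E\big[(n_*+D)\mathbf 1\{\mathcal E_0,\hat\pi\ne\mathrm{id}\}\big]\le Cn_*e^{-c\Gamma},$$
with a smaller $c$. If instead $|\mathcal V_+|<|\mathcal V_-|$, every node outside $\mathcal B$ with $X_i=0$ receives the label $\hat\pi^{-1}(z_i)$, and the symmetric argument applies.

Finally, $\sum_{ij}A_{ij}\in[N/2,2N]$ outside a negligible event. The data-driven $d_0$ then takes one of at most three deterministic values, each of order $d$. Run the algorithm with each value, using common uniform variables for the split. The actual loss equals one of the resulting losses, so adding the bounds completes the proof. ∎

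## C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

Identify the labels with $\mathbb Z/K\mathbb Z$. Draw $z_1,\dots,z_n$ and a shift $u$ independently and uniformly, and use the matrix $B_u(k,l)=B(k,l+u)$. Generate $A$ in two stages. First draw $\bar A_{ij}\sim\mathrm{Bernoulli}(\theta_i\delta_j)$, independently of $(z,u)$. Then keep each edge $(i,j)$ with probability $B_u(z_i,z_j)$.

By (2.1), $\sum_{\mathcal V_+}b_i\le n+3\Gamma=o(nd)$. Since $\sum_ib_i=nd$ and $b_i\le n$, we get $|\mathcal V_-|\ge d/2$. The same holds for $\mathcal V_+$, so $n_*\to\infty$.

*Step 1: no node relays.* Call the incoming edges of a sender, and the outgoing edges of a receiver, its *weak edges*. Define decreasing events $\mathcal N_i$ for $\bar A$ as follows.

- If $a_i\wedge b_i>1/10$, then $\mathcal N_i$ says that $i$ has no weak edge. Its probability is at least $e^{-2(a_i\wedge b_i)}\ge e^{-60\gamma_i}$, by (2.1).
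- Otherwise, $\mathcal N_i$ says that $i$ does not have both an incoming and an outgoing edge, a loop counting as both. The complement has probability at most $1/10$, and also at most $\theta_i\delta_i+(a_i\wedge1)(b_i\wedge1)\le6\gamma_i$. So again $\mathbb P(\mathcal N_i)\ge e^{-60\gamma_i}$.

By Harris's inequality, $\mathcal N=\bigcap_i\mathcal N_i$ has probability at least $e^{-60\Gamma}$. By the same inequality, given $\mathcal N$, each node has a weak edge with probability at most $1/10$. Let $\mathcal N'\subset\mathcal N$ be the event that at most half of the senders and at most half of the receivers have one. Markov's inequality gives $\mathbb P(\mathcal N')\ge\frac35e^{-60\Gamma}$.

Fix $\bar A\in\mathcal N'$. Let $S$ consist of the nodes with an outgoing edge, together with the isolated senders. All edges go from $S$ to $S^c$, and $|S|,|S^c|\ge n_*/2$.

*Step 2: a symmetry.* Put $z_i'=z_i$ on $S$, $z_i'=z_i-1$ on $S^c$, and $u'=u+1$. This map preserves the prior. It also satisfies $B_{u'}(z_i',z_j')=B_u(z_i,z_j)$ on every edge of $\bar A$. So, given $\bar A$, the pairs $(A,z)$ and $(A,z')$ have the same law.

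Call a labeling *regular* if each community has at least a fraction $1/(2K)$ of each of $|S|$, $|S^c|$, $\|\theta\|_1$ and $\|\delta\|_1$, and satisfies $1+\Gamma_k\ge c(1+\Gamma)$. The four totals diverge and have summands at most one. Also $\mathrm{Var}\,\Gamma_k\le\Gamma\max_i\gamma_i=O(\Gamma)+o(\Gamma^2)$. By Chebyshev's inequality, for small $c$ a uniform labeling is regular with probability at least $3/4$. Hence $z$ and $z'$ are both regular with probability at least $1/2$.

A permutation cannot send $k$ to both $k$ and $k-1$. For regular $z$, therefore,
$$\ell(z,z')\ge\sum_k\min\{|S\cap\mathcal V_k|,|S^c\cap\mathcal V_k|\}\ge n_*/4.$$
By the triangle inequality, one of $\ell(\hat z,z)$ and $\ell(\hat z,z')$ is at least $n_*/8$. The symmetry gives
$$\mathbb P\big(z\text{ regular},\ \ell(\hat z,z)\ge n_*/8\mid\bar A\big)\ge1/4.$$
Regular labelings satisfy Assumption 3 and $n_k\asymp n$. Averaging over $\bar A$, some such $z$ and some $u$ have error probability at least $\frac3{20}e^{-60\Gamma}$. ∎

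### C.2 Proof of Theorem 4

*Step 1: the family.* There is a set $S\subset\mathcal V$ that carries at most a fraction $\kappa$ of each of $n$, $\|\theta\|_1$, $\|\delta\|_1$ and $\Gamma$, and has
$$\sum_{i\in S}e^{-(1+\varepsilon)I_i}\ge\kappa E_n/16.$$
Indeed, include each node independently with probability $\kappa/8$. Each upper bound fails with probability at most $1/8$, by Markov's inequality. The lower bound fails with probability $o(1)$, by Chebyshev's inequality.

Let $(k_i,m_i)$ attain the minimum defining $I_i$. Put $z_i'=z_i$ off $S$, and draw $z_i'$ independently and uniformly from $\{k_i,m_i\}$ on $S$. Define
$$\Omega'_{ij}=d_i^+d_j^-G(z_i',z_j')/N.$$
Since $G$ is a diagonal rescaling of $B$, this is a Directed-DCBM with matrix $B$ and parameters $\theta_i'\asymp\theta_i$, $\delta_i'\asymp\delta_i$. They are at most one if we first rescale so that $\theta_{\max}=\delta_{\max}$. Each community's total of $d_i^+$ and of $d_i^-$ changes by a factor $1+O(\kappa)$. Hence so do the expected degrees, the entries of $P$ and $Q$, and, by (2.5), the $I_i$. Assumption 3 persists for small $\kappa$. This proves the first property.

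*Step 2: one node.* For $i\in S$, consider the entries of $A$ between $i$ and $S^c$. Let $\mathsf P,\mathsf Q$ be their joint laws under the two labels of $i$, with Bernoulli means $p_e,q_e$. Let $\omega_i=\sum_x\min\{\mathsf P(x),\mathsf Q(x)\}$.

For $t\in[0,1]$, put $r_e=p_e^{1-t}q_e^t$ if $p_eq_e>0$ and $r_e=0$ otherwise. Let $f(t)=\sum_e[(1-t)p_e+tq_e-r_e]$. The summands are nonnegative, and extending the sum from $S^c$ to all nodes, with labels $z$, would give $f_i^{k_im_i}(t)$ for $0<t<1$. So $f\le I_i$.

Take $t$ maximizing $f$, so that $tf'(t)\ge0\ge(1-t)f'(t)$. Direct calculation gives
$$\sum_e\Big[r_e\log\frac{r_e}{p_e}-r_e+p_e\Big]=f(t)-tf'(t)\le I_i.$$
With $q_e$ in place of $p_e$, the sum equals $f(t)+(1-t)f'(t)\le I_i$.

Let $\mathsf R$ be the product Bernoulli law with means $r_e$, and put $L_1=\log(\mathsf R/\mathsf P)$ and $L_2=\log(\mathsf R/\mathsf Q)$. The Bernoulli divergence of $r$ from $p$ exceeds $r\log(r/p)-r+p$ by at most $(p-r)^2/(1-p)$. All means are $o(1)$, so $\mathbb E_{\mathsf R}L_j\le I_i+o(a_i+b_i)$ for $j=1,2$. Where $r_e>0$ we have $r_e\asymp p_e\asymp q_e$, so $\mathrm{Var}_{\mathsf R}L_j\le C(a_i+b_i)$. By Jensen's inequality,
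$$\omega_i\ge\mathbb E_{\mathsf R}e^{-\max(L_1,L_2)}\ge\exp\big\{-I_i-o(a_i+b_i)-C\sqrt{a_i+b_i}\big\}.\tag{C.1}$$

*Step 3: many nodes.* Generate the entries between $i\in S$ and $S^c$ by tossing a coin of success probability $\omega_i$, independently of everything else. On success, sample from the normalized minimum of $\mathsf P$ and $\mathsf Q$. Otherwise, sample from the normalized remainder of the law belonging to $z_i'$.

Generate the entries inside $S$ by thinning an independent graph $\bar A_{ij}\sim\mathrm{Bernoulli}(C\theta_i\delta_j)$, where $C$ is such that $\Omega'_{ij}\le C\theta_i\delta_j$ for all $z'$.

Call $i\in S$ *hidden* if its coin succeeds and it is isolated in $\bar A$. Isolation has probability at least $e^{-C\kappa(a_i+b_i)}$. By (C.1) and (2.5), for $\kappa$ small in terms of $\varepsilon$, node $i$ is hidden with probability at least $c_\varepsilon e^{-(1+\varepsilon)I_i}$. So the number $D$ of hidden nodes has $\mathbb ED\ge c_\varepsilon\kappa E_n/16\to\infty$.

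Finner's inequality gives $\mathbb Ee^{-D/2}\le\exp\{-(1-e^{-1})\mathbb ED/2\}$. Hence $D\ge\mathbb ED/2$ with probability $1-o(1)$. Given $A$, the hidden set and all other labels, the hidden labels are independent and uniform on their pairs. Thus every estimator disagrees with $z'$ on at least $\mathbb ED/8$ nodes with probability $1-o(1)$.

*Step 4: permutations.* Rename the labels of $\hat z$ to agree as well as possible with the fixed vector $z$, and call the result $\tilde z$. Suppose $\ell(\hat z,z')\le\kappa n$. The renaming that is best for $z'$ is then within Hamming distance $2\kappa n$ of $z$. Every other renaming is at distance at least $\min_kn_k-2\kappa n>2\kappa n$. So $\tilde z$ disagrees with $z'$ on exactly $\ell(\hat z,z')$ nodes.

In every case, then, $\ell(\hat z,z')\ge\kappa\,\#\{i:\tilde z_i\ne z_i'\}$. Apply Step 3 to $\tilde z$, and choose a member of the family for which the failure probability is at least its prior average. ∎

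### C.3 Proof of Corollary 1

(a) For $0<c\le1$, Jensen's inequality gives $n^{-1}\sum_ie^{-c(a_i+b_i)}\le(n^{-1}\sum_ie^{-(a_i+b_i)})^c$. Also $(n_*/n)e^{-c\Gamma}\le((n_*/n)e^{-\Gamma})^c$. Sufficiency follows from (2.5) and (4.2).

If the first condition fails, then $\sum_ie^{-2I_i}\ge cn$ along a subsequence, and Theorem 4 applies with $\varepsilon=1$. If the second fails, then $n_*\asymp n$ and $\Gamma=O(1)$ along a subsequence, and Theorem 3 applies.

(b) Sufficiency is (4.3) with $t=1$. The two impossibility statements follow from Theorem 3, along a subsequence on which $\Gamma$ is bounded, and from Theorem 4. ∎
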